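# Robust Satisficing Adapts to Distribution Shifts of Unknown Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) asks its user how far the deployment distribution lies from the data. Robust satisficing (RS) asks instead what loss to expect. We prove that the second piece of information can replace the first. For convex problems with quadratic growth, RS run at the optimal deployment loss matches, up to a constant factor, the guarantee of DRO with twice the true radius. An error in the reference value costs only additively, and no uniform Lipschitz constant is needed. For every convex problem with unique optimizers, RS is optimal up to constants among all rules that use a reference value.

Two consequences are beyond the reach of any radius chosen from the training data. First, in nonparametric regression and the feature-based newsvendor problem, RS adapts to unknown smoothness and unknown shift at once. Second, RS estimates densities and regression functions consistently from arbitrary stationary ergodic samples. We also determine which binary prediction problems can be learned from such samples once their optimal loss is known. Regression can, and classification cannot.

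## 1. Introduction

A decision learned from data is often used under a distribution that differs from the empirical distribution $\hat P_N$. The difference may come from sampling error, from dependence among the observations, or from a changing environment. Wasserstein DRO (Mohajerin Esfahani and Kuhn, 2018) protects against it by solving
$$
\min_{x\in\mathcal X}\ \sup\big\{\mathbb E_P[h(x,\xi)]:\ P\in\mathbb P,\ d_W(P,\hat P_N)\le r\big\}.
$$
Its guarantee requires the radius $r$ to cover the shift, whose size the training data do not reveal.

The RS model of Long, Sim and Zhou (2023) takes a reference value $\tau$ in place of a radius and minimizes the fragility $k$:
$$
\min_{x\in\mathcal X,\ k\ge0}\ k\quad\text{s.t.}\quad \mathbb E_P[h(x,\xi)]-\tau\le k\,d_W(P,\hat P_N)\quad\forall P\in\mathbb P .
$$

Li, Xu and Zhan (2024) began the statistical study of RS and asked whether it has statistical advantages over DRO. Their bound under shift involves a Lipschitz constant shared by all decisions. It is smallest at zero tolerance, so it does not separate RS from empirical risk minimization. Their evidence that RS is easier to tune is numerical. Li, Mao, Xu and Zhan (2026) obtain sharper upper bounds for uniformly Lipschitz classes with a finite entropy integral, and calibrate both models from information about the size or direction of the shift. Wang et al. (2023) show that the two models have the same family of solutions in convex problems. Any advantage of RS must therefore come from how its hyperparameter selects a solution. This leads to our question:

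*Can knowledge of the attainable loss replace knowledge of the size of the shift, and is RS the best way to use it?*

Without side information, there are known obstructions. Bakushinskii (1984) showed that ill-posed inverse problems cannot be regularized in the worst case without the noise level. Liu and Gao (2019) showed that pointwise density estimators cannot adapt to both unknown smoothness and an unknown proportion of arbitrary contamination. No density, regression or classification procedure is consistent for all ergodic processes (Adams and Nobel, 1998; Nobel, 1999). Consistency returns if the variation of the unknown function has a known bound (Nobel, Morvai and Kulkarni, 1998; Morvai, Kulkarni and Nobel, 1999).

Our arguments draw on several older ideas. Regularizing until a prescribed fit is reached is the discrepancy principle of Morozov (1966), and maximizing robustness subject to a performance requirement is developed by Ben-Haim (2006). The saddle point below is that of Grünwald and Dawid (2004). The closest precursor of our mechanism is the fact that weak convergence together with convergence of entropy implies strong convergence (Borwein and Lewis, 1991).

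### 1.1 Contributions

1) We prove an oracle inequality comparing RS with a DRO model that knows the size of the shift. Its leading constant is sharp (Theorem 1).

2) We show that no rule makes essentially better use of a reference value than RS (Theorem 2).

3) We obtain nonparametric rates that adapt to both smoothness and shift. For regression we prove that they are minimax optimal and that no radius chosen from the training data achieves them (Theorems 3 and 4).

4) We show that knowing the optimal loss makes learning from ergodic data possible, and we identify the condition on the loss that governs this (Corollary 1 and Theorem 5).

## 2. Set up

The observation $\xi$ takes values in a compact metric space $\Xi$, and $d_W$ is the type-1 Wasserstein distance. The set $\mathbb P$ contains the distributions considered possible at deployment. It may be the set of all distributions, and it need not contain $\hat P_N$. The optimal loss and the generalization error are
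$$
J(P)=\inf_{x\in\mathcal X}\mathbb E_P[h(x,\xi)],\qquad R(P,x)=\mathbb E_P[h(x,\xi)]-J(P).
$$
The samples have marginal distribution $P^*$. The decision is evaluated under $\tilde P\in\mathbb P$, whose optimal loss $\tilde J=J(\tilde P)$ is finite.

For a nonempty convex set $\mathcal C$ of nominal distributions, put $D(P)=\inf_{P'\in\mathcal C}d_W(P,P')$. We study
$$
k_\tau=\min_{x\in\mathcal X,\ k\ge0}\ k\quad\text{s.t.}\quad \mathbb E_P[h(x,\xi)]-\tau\le k\,D(P)\quad\forall P\in\mathbb P,\tag{1}
$$
and write $\hat x_N$ for any optimal decision. Unless stated otherwise, $\mathcal C=\{\hat P_N\}$, which gives the usual RS model.

### 2.1 Reference Value $\tau$

We treat $\tau$ as the user's estimate of the best loss attainable at deployment. Its error is
$$
e=|\tau-\tilde J|.
$$
Like a correct radius, an accurate reference value is side information. It need not imply any upper bound on the shift or on the roughness of the optimal decision.

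### 2.2 The DRO Benchmark

Let
$$
V(r)=\inf_{x\in\mathcal X}\ \sup\{\mathbb E_P[h(x,\xi)]:P\in\mathbb P,\ D(P)\le r\},
$$
with $\sup\emptyset=-\infty$. This is the best loss that can be guaranteed over the ambiguity set of radius $r$. Fix any $\rho\ge D(\tilde P)$ and define
$$
\Gamma=V(2\rho)-\tilde J\ \ge0 .
$$
Thus $\Gamma$ is the generalization error guaranteed by DRO with radius $2\rho$. RS is never told $\rho$.

For a single nominal distribution, every $P$ in this ambiguity set lies within $3\rho$ of $\tilde P$. Hence
$$
\Gamma\le\inf_{x\in\mathcal X}\big\{R(\tilde P,x)+3\rho\operatorname{Lip}(h(x,\cdot))\big\}.
$$
One good decision with a moderate Lipschitz constant is enough to make the benchmark small.

## 3. Statistical Properties

We use two assumptions. All proofs are in Appendix B.

**Assumption 1 (Convexity).** The set $\mathcal X$ is convex, and $\mathbb P$ is convex and weakly compact. The expected loss $\mathbb E_P[h(x,\xi)]$ is finite, convex in $x$, and weakly continuous in $P\in\mathbb P$.

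This assumption places no limit on the size of $\mathcal X$. It implies that $J$ is concave and upper semicontinuous.

**Assumption 2 (Quadratic growth).** There are a norm and constants $0<c_1\le c_2$ such that each $P\in\mathbb P$ has an optimal decision $x_P$ with
$$
c_1\|x-x_P\|^2\le R(P,x)\le c_2\|x-x_P\|^2\qquad\forall x\in\mathcal X.
$$
Write $\kappa=c_2/c_1$.

This holds with unrestricted $\mathbb P$ for uniformly smooth and strongly convex losses on a Hilbert space. Section 4 verifies it for the newsvendor loss under bounds on the density.

**Lemma 1 (Reformulation).** *Suppose Assumption 1 holds.*

*(a) $V(r)=\max\{J(P):P\in\mathbb P,\ D(P)\le r\}$ whenever this set is nonempty.*

*(b) If $k_\tau>0$, then $\hat x_N$ is optimal for some $P^\dagger\in\mathbb P$ satisfying $J(P^\dagger)=\tau+k_\tau D(P^\dagger)$.*

*(c) Problem (1) is feasible for every $\tau>V(0)$. It then has a solution if $\mathcal X$ is compact in a topology that makes all expected losses lower semicontinuous.*

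### 3.1 Oracle Inequality

The next theorem is deterministic, so it applies however the data were generated.

**Theorem 1 (Oracle inequality).** *Under Assumption 1, at least one of the following holds.*

*(i) $R(\tilde P,\hat x_N)\le\Gamma+e$.*

*(ii) The decision $\hat x_N$ is optimal for some $P^\dagger\in\mathbb P$ with $D(P^\dagger)\le2\rho$ and $\tau\le J(P^\dagger)\le\tilde J+\Gamma$. Moreover, for every $\delta>0$ there is a decision $x$ with both*
$$
R(\tilde P,x)\le\Gamma+\delta\quad\text{and}\quad R(P^\dagger,x)\le\Gamma+e+\delta .
$$

*If Assumption 2 also holds, then*
$$
R(\tilde P,\hat x_N)\le\kappa\,(4\Gamma+2e).\tag{2}
$$

**Remark 1.** Inequality (2) gives a precise sense in which RS is insensitive to its hyperparameter. A reference value that is too ambitious can make the fragility arbitrarily large, yet it adds at most $2\kappa e$ to the bound. For losses in $[0,1]$, a fixed grid of $\lceil1/\delta\rceil$ reference values contains one with $e\le\delta$, whatever the scale of the shift.

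**Remark 2.** If $\tau>\tilde J+\Gamma$, alternative (ii) is impossible. Then $R(\tilde P,\hat x_N)\le2(\tau-\tilde J)$ without Assumption 2.

**Remark 3.** No rule can improve the constant $4$. Take $\Xi=\{0,1\}$ and $h=(x-\xi)^2$, so that $\kappa=1$. Suppose that all observations are $0$ and that $\tau=0$. If $\tilde P$ is the point mass at $0$, then $\Gamma=e=0$ with $\rho=0$, which forces the decision $0$. If $\tilde P$ is the point mass at $1$, then $e=0$ and $\Gamma=1/4$, and that decision has error $1$.

### 3.2 Optimality among All Rules

Without quadratic growth, a linear bound may be impossible. RS then still achieves essentially whatever is possible. Define the price of robustness at $\tilde P$ by
$$
\eta(\rho)=\max\{J(P):P\in\mathbb P,\ d_W(P,\tilde P)\le\rho\}-\tilde J .
$$

**Lemma 2.** *Under Assumption 1 and with a single nominal distribution, $\Gamma\le\eta(3\rho)\le3\eta(\rho)$. Also, $\eta(\rho)\to0$ as $\rho\to0$.*

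A *rule* maps an arbitrary nominal distribution $\hat P$ and a number $\tau$ to a decision. Measure the difficulty of an instance by
$$
s=\eta\big(d_W(\hat P,\tilde P)\big)+|\tau-\tilde J|.
$$
Let $\Omega$ be nondecreasing with $\Omega(0)=0$. A rule has *profile* $\Omega$ if its generalization error is at most $\Omega(s)$ for all $\hat P$, all $\tau$ and all $\tilde P\in\mathbb P$.

**Theorem 2 (Optimality of RS).** *Suppose that Assumption 1 holds and that each $P\in\mathbb P$ has a unique optimal decision. If any rule has profile $\Omega$, then every solution of (1) with $\mathcal C=\{\hat P\}$ has generalization error at most*
$$
\max\{3s,\ \Omega(6s)\}.
$$

For comparison, consider DRO with a radius computed from $\hat P$ alone. To be exact when there is no shift, it must return the nominal optimizer whenever $\hat P\in\mathbb P$. On those inputs it offers no protection.

## 4. Guarantees under Distribution Shift

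Let $\xi=(u,y)\in[0,1]^d\times[0,1]$ with $d\ge3$ and the Euclidean metric. A decision is any measurable policy $x:[0,1]^d\to[0,1]$, and $h(x,\xi)=\ell(x(u),y)$. We consider
$$
\ell(a,y)=\tfrac12(a-y)^2\qquad\text{or}\qquad \ell(a,y)=\max\{\alpha(y-a),(1-\alpha)(a-y)\},\quad 0<\alpha<1 .
$$
The second is the newsvendor loss, which includes median regression. Let $\mathbb P$ consist of the distributions with density between $1/B$ and $B$, where $B\ge2$ is known. The samples are independent draws from an arbitrary $P^*$.

To separate sampling error from shift, we take $\mathcal C$ to be a confidence set $\mathcal C_N$ around $\hat P_N$, defined in (4). Measuring distance to a set follows the globalized model of Liu, Chen and Wang (2023). To ensure feasibility, we run (1) at $\max\{\tau,V(0)+1/N\}$. Neither choice uses information about smoothness or shift.

**Theorem 3 (Adaptation to smoothness and shift).** *Suppose the optimal policy $\tilde x$ for $\tilde P$ satisfies $|\tilde x(u)-\tilde x(v)|\le L\|u-v\|^\beta$, where $0<\beta\le1$ and $L\ge1$. Let $\rho=d_W(P^*,\tilde P)$. With probability at least $1-1/N$,*
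$$
R(\tilde P,\hat x_N)\le C\Big(\rho^{\frac{2\beta}{1+\beta}}+N^{-\frac{2\beta}{2\beta+d}}\Big)+2B^2\,|\tau-\tilde J|,\tag{3}
$$
*where $C$ depends only on $d,B,\beta,L$.*

Call a procedure *consistent* if, in the absence of shift, its error tends to zero in probability for every $P^*\in\mathbb P$ with a Lipschitz optimal policy.

**Theorem 4 (Lower bounds).** *For the squared loss, the following hold with positive constants $c,C$ independent of $N$ and $\rho$.*

*(a) Let $\rho\in[0,1]$. Every procedure, even one that is told $\beta$, $\rho$ and $\tilde J$, has expected error at least*
$$
c\Big(\rho^{\frac{2\beta}{1+\beta}}+N^{-\frac{2\beta}{2\beta+d}}\Big)
$$
*on some instance of Theorem 3 with $L=1$ and $d_W(P^*,\tilde P)\le\rho$.*

*(b) There is a $\tilde P$ with an analytic optimal policy and the following property. For each $\rho\in(0,1]$ there is a $P^*$ within distance $\rho$ under which every consistent procedure that uses the data and $\tilde J$ has expected error at least $c\rho-o(1)$ as $N\to\infty$.*

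*(c) For each $\rho\in(0,1]$ there are $P^*,\tilde P_0,\tilde P_1\in\mathbb P$ with Lipschitz optimal policies and $d_W(P^*,\tilde P_0)=d_W(P^*,\tilde P_1)\le\rho$, such that*
$$
R(\tilde P_0,x)+\min\{R(\tilde P_1,x),R(P^*,x)\}\ge c\qquad\forall x\in\mathcal X .
$$
*Nevertheless, for $i=0,1$, RS with $\tau=J(\tilde P_i)$ has error at most $C\rho+o(1)$ under $\tilde P_i$, with probability tending to one.*

Part (a) shows that (3) is minimax optimal. Part (b) shows that smoothness beyond $\beta=1$ cannot improve the dependence on an unknown shift.

Part (c) compares RS with DRO. Every consistent procedure based on the data alone has error bounded away from zero under $\tilde P_0$, however small the shift. This covers every way of choosing a radius from the training sample. A procedure that is told the exact size of the shift still fails under one of $\tilde P_0$ and $\tilde P_1$, because size does not distinguish a harmful shift from a harmless one.

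## 5. Guarantees under Dependent Sampling

Now let $\xi_1,\xi_2,\dots$ be any stationary ergodic process, with $\tilde P=P^*$ and $J^*=J(P^*)$. By the ergodic theorem, $\rho=d_W(\hat P_N,P^*)$ tends to zero almost surely, but no rate holds for all such processes. We return to $\mathcal C=\{\hat P_N\}$.

### 5.1 Density Estimation

Let $\Xi=[0,1]^d$, and let $\mathbb P$ contain all distributions. Decisions are continuous positive densities, and $h(x,\xi)=-\log x(\xi)$. The optimal loss is the differential entropy.

**Corollary 1.** *The program*
$$
\min_x\ \operatorname{Lip}(\log x)\quad\text{s.t.}\quad-\frac1N\sum_{i=1}^N\log x(\xi_i)\le\tau
$$
*has a solution, and each solution $\hat x_N$ solves (1). If $P^*$ has a density $f$ with finite entropy, then*
$$
\|\hat x_N-f\|_1^2\le8\Gamma+4e .
$$
*In particular, with $\tau=J^*$, we have $\|\hat x_N-f\|_1\to0$ almost surely for every stationary ergodic process with marginal density $f$.*

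Knowing the entropy therefore removes the obstruction of Adams and Nobel (1998), with no assumption on smoothness, variation or mixing.

### 5.2 Prediction

Let $\xi=(u,y)$, with $u\in[0,1]^d$ and $y$ in a finite set. Policies are measurable maps into a compact convex set of actions in a Euclidean space. The loss is $\ell(x(u),y)$, continuous and convex in the action. Let $\mathbb P$ contain all distributions whose covariate density lies between $1/B$ and $B$.

For a label distribution $p$, let $M(p)$ be the set of actions minimizing $\mathbb E_{y\sim p}[\ell(a,y)]$. Call a procedure *universal* if its error tends to zero in probability for every stationary ergodic process with marginal in $\mathbb P$.

**Theorem 5 (Learning from ergodic data).**

*(a) If any two of the sets $M(p)$ are equal or disjoint, then RS with $\tau=J^*$ is universal, with almost sure convergence.*

*(b) If $M(p)$ and $M(q)$ intersect but differ for some fully supported $p$ and $q$, then no procedure is universal, even if it is told $J^*$.*

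*(c) No procedure based on the data alone is universal, unless a single action is optimal for every $p$.*

**Remark 4.** Suppose labels are binary, actions form an interval, $\ell(\cdot,0)$ is strictly increasing and $\ell(\cdot,1)$ is strictly decreasing. Then (a) and (b) cover all cases, so RS is universal whenever any procedure given $J^*$ is. To see this, let $M(p)$ meet $M(q)$ without being contained in it. Then $M(p)$ is not a singleton, so $p$ is fully supported. Part (b) applies to $p$ and $(p+q)/2$, whose optimal set is $M(p)\cap M(q)$.

**Remark 5.** The squared loss falls under (a). The classification loss $|a-y|$, with $a\in[0,1]$ the probability of predicting $1$, falls under (b): take label probabilities $1/2$ and $3/4$. Given their respective optimal losses, regression is learnable and classification is not.

## 6. Conclusions

An accurate reference value lets RS match the guarantee of DRO without knowing the size of the shift, and no other rule uses that value essentially better. This yields adaptation and consistency that no radius chosen from the training data can provide. Our results concern convex problems on compact sample spaces, and they do not address computation for infinite-dimensional policies. With more than two labels, Theorem 5 also leaves open the case in which optimal sets overlap without coinciding only when some label has probability zero.

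## Appendix A. Key Propositions

**Proposition 1 (Fan, 1953).** *Let $\mathcal X$ be convex and let $\mathcal K$ be nonempty, compact and convex. If the real function $F(x,P)$ is convex in $x$, and concave and upper semicontinuous in $P$, then*
$$
\inf_{x\in\mathcal X}\max_{P\in\mathcal K}F(x,P)=\max_{P\in\mathcal K}\inf_{x\in\mathcal X}F(x,P).
$$

**Proposition 2 (Kolmogorov and Tikhomirov, 1959).** *For $0<\delta\le1$, the class of $\lambda$-Lipschitz maps $[0,1]^d\to[0,1]$ contains a $\delta$-net in the supremum norm whose cardinality has logarithm at most $C_d[(1+\lambda/\delta)^d+\log(2/\delta)]$.*

**Proposition 3 (Assouad's lemma; Tsybakov, 2009, Theorem 2.12).** *Let the law of the data be indexed by $\sigma\in\{-1,1\}^n$. Suppose that laws whose indices differ in one coordinate have Kullback–Leibler divergence at most $1$. Then every estimator of $\sigma$ has expected Hamming error at least $cn$ for some $\sigma$, where $c>0$ is absolute.*

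We also use standard facts about $d_W$. It is jointly convex, it metrizes weak convergence on a compact space, and $|\mathbb E_Pg-\mathbb E_Qg|\le\operatorname{Lip}(g)\,d_W(P,Q)$. In particular, $D$ is convex and weakly continuous.

## Appendix B. Proofs of Lemmas and Theorems

### B.1 Proof of Lemma 1

Part (a) is Proposition 1 on the set $\{P\in\mathbb P:D(P)\le r\}$. The same proposition gives
$$
\psi(k):=\inf_x\max_{P\in\mathbb P}\{\mathbb E_P[h(x,\xi)]-kD(P)\}=\max_{P\in\mathbb P}\{J(P)-kD(P)\}.
$$
The function $\psi$ is finite and convex, hence continuous on $(0,\infty)$. Whenever $\psi(k)<\tau$, some decision is feasible at $k$.

For (b), feasibility gives $\psi(k_\tau)\le\tau$. Strict inequality would make a smaller $k$ feasible, so $\psi(k_\tau)=\tau$. Let $P^\dagger$ attain the last maximum at $k_\tau$. The constraint in (1) gives
$$
\mathbb E_{P^\dagger}[h(\hat x_N,\xi)]\le\tau+k_\tau D(P^\dagger)=J(P^\dagger).
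$$

For (c), the compact sets $\{P:J(P)-kD(P)\ge\tau\}$ decrease in $k$. Their intersection is empty when $\tau>V(0)$. Thus one of them is empty, and $\psi(k)<\tau$ for that $k$. Under the additional hypothesis, the sets of decisions feasible at the levels $k>k_\tau$ are nonempty, closed and nested. Any point in their intersection is feasible at $k_\tau$. ∎

### B.2 Proof of Theorem 1

The constraint in (1) at $\tilde P$ gives
$$
R(\tilde P,\hat x_N)\le\tau-\tilde J+k_\tau\rho .
$$
This proves (i) if $k_\tau=0$. Otherwise take $P^\dagger$ from Lemma 1(b), and put $r=D(P^\dagger)$.

Suppose $r>2\rho$. Let $t=\rho/r$ and $P_t=(1-t)\tilde P+tP^\dagger$. Convexity gives $D(P_t)\le2\rho$. By Lemma 1(a) and concavity of $J$,
$$
\Gamma\ge J(P_t)-\tilde J\ge t(\tau+k_\tau r-\tilde J)=t(\tau-\tilde J)+k_\tau\rho .
$$
Hence $R(\tilde P,\hat x_N)\le\Gamma+(1-t)(\tau-\tilde J)\le\Gamma+e$, which is (i).

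Suppose $r\le2\rho$. Then $\tau\le J(P^\dagger)\le V(2\rho)$. Choose $x$ whose worst-case loss at radius $2\rho$ is at most $V(2\rho)+\delta$. Both $\tilde P$ and $P^\dagger$ lie in this ambiguity set. Subtracting their optimal losses gives (ii).

Under Assumption 2, alternative (i) implies (2). In alternative (ii) we have $\hat x_N=x_{P^\dagger}$. The triangle inequality through $x$, followed by $\delta\to0$, gives
$$
\sqrt{c_1}\,\|\hat x_N-x_{\tilde P}\|\le\sqrt\Gamma+\sqrt{\Gamma+e}.
$$
Therefore $R(\tilde P,\hat x_N)\le\kappa(\sqrt\Gamma+\sqrt{\Gamma+e})^2\le\kappa(4\Gamma+2e)$. ∎

### B.3 Proof of Lemma 2 and Theorem 2

Lemma 1(a) and the triangle inequality give $\Gamma\le\eta(3\rho)$. If $P$ lies within $3\rho$ of $\tilde P$, then $\frac23\tilde P+\frac13P$ lies within $\rho$. Concavity of $J$ therefore gives $\eta(3\rho)\le3\eta(\rho)$. Upper semicontinuity gives $\eta(\rho)\to0$. This proves the lemma.

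For the theorem, apply Theorem 1 with $\rho=d_W(\hat P,\tilde P)$. In alternative (i), the error is at most $3\eta(\rho)+e\le3s$.

In alternative (ii), give the competing rule the input $(P^\dagger,J(P^\dagger))$. If the deployment distribution were $P^\dagger$, this instance would have difficulty zero. The rule must therefore return the unique optimizer for $P^\dagger$, which is the RS decision.

Now evaluate the same input under $\tilde P$. We have $d_W(P^\dagger,\tilde P)\le3\rho$ and $|J(P^\dagger)-\tilde J|\le\max\{e,\Gamma\}$. Its difficulty is at most $6\eta(\rho)+e\le6s$. The guarantee of the competing rule thus bounds the error of the RS decision by $\Omega(6s)$. ∎

### B.4 Proof of Theorem 3

**Step 1: the assumptions.** The set $\mathbb P$ is convex and weakly compact. Every policy is an $L^1$ limit of continuous policies. The density bound makes the corresponding expected losses converge uniformly on $\mathbb P$, so Assumption 1 holds. The policies form a weakly compact subset of $L^2$, on which expected losses are weakly lower semicontinuous. Lemma 1(c) therefore provides a solution.

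If $P$ has density $f$, the function $a\mapsto\int\ell(a,y)f(u,y)\,dy$ has a stationary point in $[0,1]$. Its second derivative is $\int f(u,y)\,dy$ for the squared loss and $f(u,a)$ for the newsvendor loss. Both lie in $[1/B,B]$. Hence Assumption 2 holds in $L^2$ with $\kappa=B^2$.

**Step 2: the nominal set.** Put $\mathcal N_0=\{0\}$. For $j\ge1$ and $0\le i\le j$, take a $2^{-i}$-net of the $2^{j-i}$-Lipschitz policies from Proposition 2. Let $\mathcal N_j$ be the union of these nets over $i$, so that $\log|\mathcal N_j|\le C2^{jd}$. Define
$$
\mathcal G_0=\{h(0,\cdot)\},\qquad \mathcal G_j=\{h(x,\cdot)-h(x',\cdot):x\in\mathcal N_j,\ x'\in\mathcal N_{j-1}\}.
$$
With $t_j=\sqrt{2\log(2^{j+2}N|\mathcal G_j|)/N}$, set
$$
\mathcal C_N=\big\{P:\ |\mathbb E_Pg-\mathbb E_{\hat P_N}g|\le t_j\|g\|_\infty\ \text{ for all }j\ge0,\ g\in\mathcal G_j\big\},\tag{4}
$$
where $P$ ranges over all distributions on $\Xi$. This set is convex, weakly compact and contains $\hat P_N$. By Hoeffding's inequality, it misses $P^*$ with probability at most $\sum_j2^{-j-1}/N=1/N$. Assume from now on that $P^*\in\mathcal C_N$, so that $D(\tilde P)\le\rho$.

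**Step 3: approximating the optimal policy.** For $j\ge1$, let $i\in\{0,\dots,j\}$ be largest with $2^{-i}\ge\min\{1,L2^{-j\beta}\}$. Then $2^{-i}\le2L2^{-j\beta}$ and
$$
|\tilde x(u)-\tilde x(v)|\le2^{-i}+2^{j-i}\|u-v\|.
$$
The policy $u\mapsto\min_v\{\tilde x(v)+2^{j-i}\|u-v\|\}$ is therefore $2^{j-i}$-Lipschitz and within $2^{-i}$ of $\tilde x$. Passing to the net gives $x_j\in\mathcal N_j$ with
$$
\|x_j-\tilde x\|_\infty\le4L2^{-j\beta},\qquad \operatorname{Lip}(x_j)\le2L2^{j(1-\beta)}.
$$
These bounds also hold for $x_0=0$.

**Step 4: bounding $\Gamma$.** Both losses take values in $[0,1]$ and are $1$-Lipschitz in each argument. Fix $n\ge0$, and write $h(x_n,\cdot)$ as a telescoping sum along $x_0,\dots,x_n$. For $P'\in\mathcal C_N$, definition (4) and $\beta<d/2$ give
$$
|\mathbb E_{P'}h(x_n,\xi)-\mathbb E_{P^*}h(x_n,\xi)|\le C\sum_{j=0}^n2^{-j\beta}t_j\le C\,\frac{2^{n(d/2-\beta)}+\sqrt{\log N}}{\sqrt N}.
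$$
Any $P$ with $D(P)\le2\rho$ lies within $2\rho$ of such a $P'$. Compare the loss of $x_n$ under $P$, $P'$, $P^*$ and $\tilde P$ in turn, and use $R(\tilde P,x_n)\le\frac B2\|x_n-\tilde x\|_\infty^2$. With $\delta=2^{-n}$, this yields
$$
\Gamma\le C\Big(\delta^{2\beta}+\rho\,\delta^{\beta-1}+\delta^{\beta-d/2}N^{-1/2}+\sqrt{\log N/N}\Big).
$$
Choose $\delta$ within a constant factor of $\max\{\rho^{1/(1+\beta)},N^{-1/(2\beta+d)}\}$. Since $2\beta/(2\beta+d)<1/2$, every term is $O(\delta^{2\beta})$.

Finally, $V(0)\le\tilde J+\Gamma$, so the reference value actually used has error at most $|\tau-\tilde J|+\Gamma+1/N$. Inequality (2) gives (3). ∎

### B.5 Proof of Theorem 4

For $\|g\|_\infty\le1/4$, let $P_g\in\mathbb P$ have density $1+g(u)(2y-1)$. Direct integration shows that its optimal policy is $1/2+g/6$ and that
$$
J(P_g)=\frac1{24}-\frac{\|g\|_2^2}{72},\qquad R(P_g,x)+R(P_{g'},x)\ge\frac{\|g-g'\|_2^2}{144}.\tag{5}
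$$
Put $w_K(u)=\sin(2\pi Ku_1)$ for an integer $K\ge1$. Moving mass within each period in the first coordinate shows that
$$
g-g'=a\,w_K\quad\Longrightarrow\quad d_W(P_g,P_{g'})\le|a|/K.\tag{6}
$$

(a) For $\rho>0$, take $K=\lceil\rho^{-1/(1+\beta)}\rceil$ and $g=K^{-\beta}w_K/4$. Sample from the uniform distribution $P_0$, and let $\tilde P$ be $P_g$ or $P_{-g}$. Both satisfy the Hölder condition with $L=1$, lie within $\rho$ of $P_0$, and have the same optimal loss. The procedure receives identical information in the two cases. By (5), its expected error in one of them is at least $cK^{-2\beta}$, which gives the first term.

For the second term, take no shift and $K=\lceil N^{1/(2\beta+d)}\rceil$. Fix a nonzero Lipschitz function $\varphi$ supported in the unit cube, and let
$$
g_\sigma(u)=c_0K^{-\beta}\sum_{l\in\{0,\dots,K-1\}^d}\sigma_l\,\varphi(Ku-l),\qquad\sigma_l\in\{-1,1\}.
$$
For small $c_0$, these instances are admissible. They have equal optimal losses by (5). Sample laws with neighboring indices have divergence at most $Cc_0^2NK^{-2\beta-d}\le1$. Convert a policy into an estimate of $\sigma$ by choosing the closer sign in $L^2$ on each cell. Each wrong sign costs at least $cK^{-2\beta-d}$, so Proposition 3 gives the bound $cK^{-2\beta}$. The larger of the two lower bounds is at least half their sum.

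(b) Let $g=w_1/8$ and $\tilde P=P_g$. For $K\ge\max\{2,1/\rho\}$, put
$$
g'=(1-\rho)g+\tfrac18\sqrt{2\rho-\rho^2}\,w_K,\qquad P^*=P_{g'}.
$$
Then $\|g'\|_2=\|g\|_2$, so $J(P^*)=\tilde J$. Also $\|g'-g\|_2^2=\rho/64$, and (6) gives $d_W(P^*,\tilde P)\le\rho/4$. The procedure receives the same input as it would under $P^*$ without shift. Its error under $P^*$ therefore vanishes, and (5) proves the claim.

(c) Take $K\ge\max\{6,1/\rho\}$, $P^*=P_{w_K/4}$ and $\tilde P_0=P_0$. Their distance is at most $1/(4K)$.

Obtain $\tilde P_1$ by multiplying the density of $P^*$ by $1+t(2u_2-1)$. Its distance from $P^*$ is continuous in $t$ and vanishes at $t=0$. It is at least $t/6$, the change in the mean of $u_2$. Hence some $t\in[0,1/4]$ makes the two distances equal. For this $t$, we have $\tilde P_1\in\mathbb P$, $J(\tilde P_1)=J(P^*)$, and
$$
\tfrac34R(P^*,x)\le R(\tilde P_1,x)\le\tfrac54R(P^*,x).
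$$
Together with (5), this proves the lower bound.

For $\tilde P_0$, apply Theorem 3 with $\beta=L=1$. For $\tilde P_1$, apply it with deployment distribution $P^*$ and use the last display. ∎

### B.6 Proof of Corollary 1

Assumption 1 holds. By the Donsker–Varadhan formula, $J(P)$ is the differential entropy, taken to be $-\infty$ when $P$ has no density. Whenever it is finite, $R(P,x)=\mathrm{KL}(P\|x)$.

The program is feasible, since a log-Lipschitz density can be made arbitrarily large at the sample points. Its minimum is attained by the Arzelà–Ascoli theorem. Every feasible $x$ satisfies the constraint in (1) with $k=\operatorname{Lip}(\log x)$.

Conversely, let $(x,k)$ be feasible in (1), and put
$$
\phi(\xi)=\max_z\{-\log x(z)-k\|z-\xi\|\}.
$$
Move each sample to its maximizer and apply the constraint to the resulting distribution. This gives $\mathbb E_{\hat P_N}\phi\le\tau$. The function $\phi$ is $k$-Lipschitz and $\int e^{-\phi}\le1$. Thus the density proportional to $e^{-\phi}$ is feasible in the program, with value at most $k$. The two optimal values agree.

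In alternative (i) of Theorem 1, Pinsker's inequality gives $\|\hat x_N-f\|_1^2\le2(\Gamma+e)$. In alternative (ii), $P^\dagger$ has density $\hat x_N$. Applying Pinsker's inequality twice gives
$$
\|\hat x_N-f\|_1\le\sqrt{2\Gamma}+\sqrt{2(\Gamma+e)}.
$$
The stated bound follows in both cases, and Lemma 2 gives consistency. ∎

### B.7 Proof of Theorem 5

Write
$$
H(p)=\min_a\mathbb E_{y\sim p}[\ell(a,y)],\qquad \Delta(p,a)=\mathbb E_{y\sim p}[\ell(a,y)]-H(p).
$$
Both functions are continuous, and $H$ is concave. If $P$ has conditional label distribution $p(u)$, then $R(P,x)=\mathbb E_P[\Delta(p(u),x(u))]$.

**Part (a).** Assumption 1 and the existence of solutions follow as in Step 1 of B.4. Here $V(0)=-\infty$ because $\hat P_N\notin\mathbb P$.

By hypothesis, $\Delta(q,a)=0$ whenever $\Delta(p,a)=\Delta(p,a')=\Delta(q,a')=0$. By compactness, for every $\delta>0$ there is a constant $C_\delta$ such that, for all $p,q,a,a'$,
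$$
\Delta(q,a)\le\delta+C_\delta\big[\Delta(p,a)+\Delta(p,a')+\Delta(q,a')\big].
$$
In alternative (ii) of Theorem 1, let $p$ and $q$ be the conditional label distributions of $P^\dagger$ and $P^*$. Take $a=\hat x_N(u)$ and $a'=x(u)$, and integrate under $P^*$. The two covariate densities differ by a factor of at most $B^2$, and $e=0$. Letting the slack in (ii) tend to zero gives
$$
R(P^*,\hat x_N)\le\delta+C_\delta(B^2+1)\Gamma .
$$
In alternative (i), the error is at most $\Gamma$. By Lemma 2, $\Gamma\to0$ almost surely. Since $\delta$ is arbitrary, (a) follows.

**Parts (b) and (c).** Suppose a universal procedure exists. Following the strategy of Adams and Nobel (1998), we build one process that imitates a different ergodic process at each of infinitely many sample sizes.

*Step 1: label distributions.* We find fully supported $p_0,\bar p$ and $\gamma>0$ with the following property. For every $\delta>0$, there are label distributions $p^-,p^+$ with average $\bar p$, a zero-sum vector $t$ with $\|t\|_1\le\delta$, and $\lambda>0$, such that
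$$
\Delta(\bar p,b)\ge\gamma-\lambda\,\Delta(p^-,b)\quad\text{for every action }b.\tag{7}
$$
In case (b) we also require
$$
H(p_0+t)+\tfrac12\big[H(p^-)+H(p^+)\big]=H(p_0)+H(\bar p).\tag{8}
$$

If $H$ were affine, an action optimal at a fully supported distribution would be optimal everywhere. Thus $H$ is not affine in either case.

In case (c), choose an interior point $z$ and a small vector $v$ such that $H$ is not affine on $[z-v,z+v]$. Put $p^-=z-v$, $\bar p=p_0=z+v$, $p^+=z+3v$ and $t=0$. No action is optimal for both $p^-$ and $\bar p$. By compactness, (7) holds with $\lambda=1$ and some $\gamma>0$.

In case (b), we may assume that some $a$ lies in $M(p)\setminus M(q)$. For small $\epsilon>0$, put
$$
\bar p=\tfrac12(p+q),\qquad p^-=p+\epsilon(p-q),\qquad p^+=q-\epsilon(p-q).
$$
Since $p$ and $q$ share an optimal action, $H(\bar p)=\frac12[H(p)+H(q)]$, and so $\Delta(\bar p,b)\ge\frac12\Delta(q,b)$. Comparing $b$ with $a$ under $p^-$ gives
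$$
\Delta(p^-,b)\ge\epsilon\,[\Delta(q,a)-\Delta(q,b)].
$$
Hence (7) holds with $\gamma=\Delta(q,a)/2$ and $\lambda=1/(2\epsilon)$.

The deficit $H(\bar p)-\frac12[H(p^-)+H(p^+)]$ is nonnegative and tends to zero with $\epsilon$. Fix a fully supported $p_0$ that does not maximize $H$. By concavity and continuity, a step $t$ from $p_0$ toward a maximizer cancels the deficit exactly, and $t\to0$ as $\epsilon\to0$. This gives (8).

*Step 2: the process.* Each level $j\ge1$ will have parameters $(p_j^\pm,t_j,\lambda_j)$ from Step 1, a power of two $m_j\ge2$, and a probability $\pi_j>0$. Split the binary expansion of $u_1$ into its first digit and consecutive blocks $Z^1,Z^2,\dots$, where $Z^j$ has $m_j$ possible values. The other coordinates of $u$ are independent and uniform.

Level $j$ has two hidden variables: a uniform sign $\sigma^j$, and a uniformly chosen set $S^j$ containing half of the $m_j$ values. At each time, each variable is redrawn with probability $\pi_j$. All these chains are independent and stationary. Given their current states, generate an observation as follows.

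- Draw the first digit uniformly.
- If it is $0$, draw $y$ from $p_0+\sum_j\sigma^jt_j$, and draw all blocks independently and uniformly.
- If it is $1$, draw $y$ from $\bar p$. Independently for each $j$, draw $Z^j$ uniformly from $S^j$ with probability $p_j^-(y)/(2\bar p(y))$, and otherwise uniformly from its complement.

The process is a function of independent mixing chains and independent noise, so it is stationary and ergodic. Averaging over the hidden states makes the blocks uniform and independent of the label. Its marginal $P^*$ therefore has uniform covariates, with label distribution $p_0$ or $\bar p$ according to the first digit.

*Step 3: auxiliary processes.* Fix $j$ and a possible value $S$ of $S^j$. Keep the levels below $j$ and freeze level $j$ at $(+1,S)$. Remove all higher levels, dropping their vectors $t_l$ and replacing their blocks with fair digits.

This process is also stationary and ergodic. Its marginal $P_{j,S}$ has uniform covariates. When the first digit is $0$, the label distribution is $p_0+t_j$. When it is $1$, the label distribution is $p_j^-$ for $Z^j\in S$ and $p_j^+$ otherwise.

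In case (b), equation (8) gives $J(P_{j,S})=J(P^*)$. The procedure is therefore told the same number for all these processes.

Integrate (7) over the set where the first digit is $1$ and $Z^j\in S$, which has measure $1/4$. For every policy $x$, this gives
$$
R(P^*,x)\ge\gamma/4-\lambda_jR(P_{j,S},x).\tag{9}
$$

We now choose the parameters recursively, starting from $N_0=1$. At level $j$, first require
$$
\|t_j\|_1\le\frac{2^{-j}\min_yp_0(y)}{30N_{j-1}},\qquad m_j\ge30\cdot2^jN_{j-1}^2 .
$$
The first bound ensures that the label probabilities in Step 2 are valid. The finitely many auxiliary processes of level $j$ are now determined. By universality, choose $N_j>N_{j-1}$ so that, on each of them, the output after $N_j$ samples satisfies $R(P_{j,S},\cdot)\le\gamma/(8\lambda_j)$ with probability at least $9/10$. Finally, put $\pi_j=1/(60N_j)$.

*Step 4: indistinguishability.* Condition the full process on $(\sigma^j,S^j)=(+1,S)$ at time $1$. Its first $N_j$ observations differ from those of the auxiliary process in three ways.

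First, level $j$ may be redrawn. This has probability at most $2N_j\pi_j=1/30$.

Second, the higher levels perturb the labels. The total variation cost is at most $N_j\sum_{l>j}\|t_l\|_1\le1/30$.

Third, the higher blocks are not exactly independent and uniform. Condition on the first digits and the labels, which makes the levels independent. For $l>j$, the joint law of the $N_j$ values of $Z^l$ is invariant under permutations of the $m_l$ symbols. It is therefore constant on tuples of distinct symbols. Given the hidden chain, these values are independent and each symbol has probability at most $2/m_l$. A repeated symbol thus has probability at most $N_j^2/m_l$. The same statements hold for independent uniform values, so the two laws are within $N_j^2/m_l$ in total variation. The sum over $l>j$ is at most $1/30$.

The two sample laws are consequently within $1/10$ in total variation. By (9), the output after $N_j$ samples has error at least $\gamma/8$ under $P^*$ with conditional probability at least $4/5$. This holds for every $S$, and $\sigma^j=+1$ has probability $1/2$.

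Thus, for every $j$, the error at sample size $N_j$ is at least $\gamma/8$ with probability at least $2/5$. This contradicts universality. ∎
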